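\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tB}{\hat\theta_{\rm BLUE}}
\newcommand{\tW}{\hat\theta_{\rm WLSE}}

\title{An elementary approach to optimal estimators for correlated observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of the two main results of Dette, Konstantinou and Zhigljavsky on regression with Brownian errors. The first represents the best linear unbiased estimator (BLUE) in continuous time as a stochastic integral. The second determines the weights of its best unbiased discrete approximation in the Loewner ordering. We compute one covariance, that of the stochastic integral with a single observation. The invertibility of the information matrix, the optimality of the estimator and the excess variance of every competitor all follow from it, and the optimal weights need one further line of algebra. \\
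The argument is of the classical Gauss--Markov type and holds under the original assumptions. It uses no change of measure, integral equation, reproducing kernel space or Lagrange multiplier. It also covers the degenerate models by a single formula.
\end{abstract}

\section{Introduction}

Design problems for regression with correlated errors are usually not convex, and much of the theory therefore compares a finite experiment with the limiting one in which a whole trajectory is observed [see \cite{SY66}, \cite{N85} and \cite{DPZ16} among others]. \cite{DKZ17} built a practical method on this comparison. It rests on two theorems for Brownian errors and continuously differentiable regression functions. Their Theorem 2.1 identifies the best linear unbiased estimator (BLUE) in continuous time and its variance. Their Theorem 3.2 finds the vector weights for which a discrete version of this estimator is unbiased and closest to it in the Loewner ordering. (Theorem numbers refer to the arXiv versions throughout.)

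The original proof of the first theorem derives the likelihood from a result on the absolute continuity of measures on path space, solves the likelihood equation and computes the variance of the solution. That this variance is minimal is quoted from \cite{DPZ16}, where two derivatives are assumed, and two more lemmas show that the information matrix is invertible. \cite{SD21} also use the likelihood, in a bivariate model, and conclude with the information bound. The proof of the second theorem expands the mean squared error, minimizes a family of trace criteria with a matrix of Lagrange multipliers and reaches the Loewner ordering by a limit. Later papers refer back to this argument [see \cite{DSK17} and \cite{DKS18}].

The closest earlier work is the linear theory, which avoids the likelihood. One branch characterizes the BLUE by an equation of Wiener--Hopf type for a signed measure [see \cite{G50}, Theorem 2.3 in \cite{N85}, and Theorem 2.1 and Proposition 2.2 in \cite{DPZ19}]. For a regression function with only one continuous derivative this equation may have no solution, as explained in Remark \ref{rem1}(a). The other branch is due to \cite{P61}, who expresses the BLUE through the reproducing kernel Hilbert space of the errors. It yields the first theorem once this space, its inner product and its congruence with the linear span of the process have been identified.

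In this paper we show that none of these constructions is needed. We keep only the relation behind both branches, namely that the statistic defining the BLUE has covariance $f(t)$ with the observation at time $t$, where $f$ is the vector of regression functions. For Brownian errors this relation is the fundamental theorem of calculus. The idea of using it belongs to Grenander and Parzen, and proving optimality by a vanishing covariance is the standard device of Gauss--Markov theory [see \cite{A35} and \cite{LS50}]. We claim no new principle. Our contribution is the reduction of both theorems, together with their auxiliary results, to a few lines which use only the definition of the Wiener integral.

Section \ref{sec2} treats the continuous time model and Section \ref{sec3} the optimal weights. These two sections contain the complete proofs of both theorems. The rest of the paper gives two by-products: an exact comparison with weighted least squares in Section \ref{sec4}, and the BLUE for degenerate models in Section \ref{sec5}.

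\section{Best linear estimation in continuous time} \label{sec2}

Let $0<a<b$ and suppose that we observe
\begin{equation} \label{model}
Y_t=\theta^T f(t)+\varepsilon_t, \qquad t\in[a,b].
\end{equation}
Here $\theta\in\R^m$ is unknown, the components of $f=(f_1,\ldots,f_m)^T$ are continuously differentiable and linearly independent on $[a,b]$, and $\varepsilon$ is a Brownian motion, so that $\E[\varepsilon_t]=0$ and $\E[\varepsilon_s\varepsilon_t]=\min(s,t)$. For random vectors we write $\Cov(U,V)=\E[(U-\E U)(V-\E V)^T]$ and $\Var(U)=\Cov(U,U)$.

A {\it linear statistic} is the mean square limit, for every $\theta$, of a sequence of finite sums $\sum_j w_jY_{s_j}$, where the vectors $w_j$ and the points $s_j$ do not depend on $\theta$. Covariances of linear statistics do not depend on $\theta$. The class contains every integral of $Y$ against a finite signed vector measure, as a limit of Riemann sums. A linear statistic $\tilde\theta$ is an {\it unbiased estimator} if $\E_\theta[\tilde\theta]=\theta$ for all $\theta$, and it is the BLUE if its variance is the smallest among such estimators in the Loewner ordering.

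We recall the definition of the Wiener integral. For a step function $g$, the integral $\int_a^b g\,dY$ is the corresponding weighted sum of increments of $Y$, with mean $(\int_a^b g\dot f^T dt)\,\theta$. Increments over disjoint intervals are uncorrelated with each other and with $Y_a$, and their variances are the lengths of the intervals. Hence
\begin{equation} \label{wiener}
\Cov\Big(\int_a^b g_1\,dY,\int_a^b g_2\,dY\Big)=\int_a^b g_1g_2^T\,dt,
\qquad
\Cov\Big(Y_a,\int_a^b g\,dY\Big)=0 .
\end{equation}
For square integrable $g$ the integral is defined as the mean square limit along step functions converging to $g$ in $L^2$. It is thus a linear statistic, and these formulas remain valid. Now put
\begin{equation} \label{Z}
Z=\int_a^b \dot f(t)\,dY_t+\frac{f(a)}{a}Y_a, \qquad M=\int_a^b\dot f(t)\dot f^T(t)\,dt .
\end{equation}
By \eqref{wiener} and $\Var(Y_a)=a$, the variance of $Z$ is
\begin{equation} \label{C}
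C=M+\frac{f(a)f^T(a)}{a}.
\end{equation}
The following lemma turns means into covariances with $Z$.

\begin{lemma} \label{lem1}
Every linear statistic $L$ satisfies $\E_\theta[L]=\Cov(L,Z)\,\theta$ for all $\theta\in\R^m$.
\end{lemma}

{\bf Proof of Lemma \ref{lem1}.} Since $Y_t=Y_a+\int_a^b 1_{[a,t]}\,dY$, we obtain from \eqref{wiener}
\begin{equation} \label{key}
\Cov(Y_t,Z)=f^T(a)+\int_a^t\dot f^T(s)\,ds=f^T(t).
\end{equation}
This is the assertion for $L=Y_t$. Both sides of the assertion are linear in $L$ and, by the Cauchy--Schwarz inequality, continuous under mean square convergence. \hfill $\Box$

\begin{theorem} \label{thm1}
In model \eqref{model} the matrix $C$ is non-singular, and
$$
\tB=C^{-1}Z=C^{-1}\Big(\int_a^b \dot f(t)\,dY_t+\frac{f(a)}{a}Y_a\Big)
$$
is unbiased with variance $C^{-1}$. Every linear unbiased estimator $\tilde\theta$ satisfies
\begin{equation} \label{excess}
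\E_\theta\big[(\tilde\theta-\tB)(\tilde\theta-\tB)^T\big]=\Var(\tilde\theta)-C^{-1}.
\end{equation}
In particular, $\tB$ is the almost surely unique BLUE.
\end{theorem}

{\bf Proof of Theorem \ref{thm1}.} If $Cz=0$, then $z^TZ$ has variance zero. By \eqref{key} we get $f^T(t)z=\Cov(Y_t,z^TZ)=0$ for all $t$, so $z=0$ by linear independence.

By Lemma \ref{lem1}, a linear estimator $\tilde\theta$ is unbiased if and only if $\Cov(\tilde\theta,Z)=I_m$. The estimator $C^{-1}Z$ has this property, and its variance is $C^{-1}CC^{-1}=C^{-1}$. For any unbiased $\tilde\theta$ the difference $\tilde\theta-\tB$ is centered and $\Cov(\tilde\theta,\tB)=C^{-1}$. The left-hand side of \eqref{excess} is therefore
$$
\Var(\tilde\theta-\tB)=\Var(\tilde\theta)-C^{-1}-C^{-1}+C^{-1}=\Var(\tilde\theta)-C^{-1}.
$$
It is non-negative definite, and it vanishes only if $\tilde\theta=\tB$ almost surely. \hfill $\Box$

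\bigskip

Theorem \ref{thm1} contains Lemma 2.1, Theorem 2.1 and the variance decomposition in Theorem 3.1 of \cite{DKZ17}.

\begin{remark} \label{rem1} {\rm ~
\begin{itemize}
\item[(a)] If $Z=\int_a^b Y_s\,\zeta(ds)$ for a finite signed vector measure $\zeta$, then \eqref{key} becomes the Wiener--Hopf equation $\int_a^b\min(s,t)\,\zeta(ds)=f(t)$. Its left-hand side equals $a\,\zeta([a,b])+\int_a^t\zeta((r,b])\,dr$, so a solution can exist only if $\dot f$ has bounded variation. By working with increments we avoid this restriction, and also the integration by parts which produces $\zeta$.
\item[(b)] Only the first two moments of $\varepsilon$ were used, so the errors need not be Gaussian. It also suffices that $f$ is absolutely continuous with a square integrable derivative. The same is true in the following sections.
\item[(c)] Suppose that the errors have covariance $u(s)v(t)$ for $s\le t$, where $u$ and $v$ are positive and continuously differentiable and $q=u/v$ has a positive derivative. Then $\tilde Y_{q(t)}=Y_t/v(t)$ follows model \eqref{model} on $[q(a),q(b)]$ with regression function $(f/v)\circ q^{-1}$, and it has the same linear statistics as $Y$. All results carry over by this known transformation [see \cite{D49} and \cite{DPZ16}].
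\end{itemize}
}
\end{remark}

\section{Optimal weights for finite samples} \label{sec3}

Fix a design $a=t_1<\cdots<t_n=b$ and write
$$
h_i=t_i-t_{i-1},\qquad d_i=f(t_i)-f(t_{i-1}),\qquad B=\sum_{i=2}^n\frac{d_id_i^T}{h_i}.
$$
\cite{DKZ17} replace the integral in $\tB$ by a sum with weights $\mu_2,\ldots,\mu_n\in\R^m$, which gives
\begin{equation} \label{disc}
\hat\theta_n=C^{-1}\Big\{\sum_{i=2}^n\mu_i(Y_{t_i}-Y_{t_{i-1}})+\frac{f(a)}{a}Y_a\Big\}.
\end{equation}
The expression in braces has mean $\{\sum_{i=2}^n\mu_id_i^T+f(a)f^T(a)/a\}\theta$. In view of \eqref{C}, the estimator is unbiased if and only if
\begin{equation} \label{unb}
\sum_{i=2}^n\mu_id_i^T=M .
\end{equation}
The weights are to minimize, under this constraint, the matrix
$$
R(\hat\theta_n)=\E_\theta\big[(\tB-\hat\theta_n)(\tB-\hat\theta_n)^T\big].
$$
The next result is Theorem 3.2 of \cite{DKZ17} with an exact remainder term.

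\begin{theorem} \label{thm2}
Suppose that $B$ is non-singular, and let $\hat\theta_n^*$ be the estimator \eqref{disc} with weights
$$
\mu_i^*=MB^{-1}\frac{d_i}{h_i},\qquad i=2,\ldots,n .
$$
Then $\hat\theta_n^*$ is unbiased, and every unbiased estimator of the form \eqref{disc} satisfies
\begin{equation} \label{rest}
R(\hat\theta_n)=R(\hat\theta_n^*)+C^{-1}\Big\{\sum_{i=2}^n h_i(\mu_i-\mu_i^*)(\mu_i-\mu_i^*)^T\Big\}C^{-1}.
\end{equation}
Hence $\mu_2^*,\ldots,\mu_n^*$ are the unique optimal weights in the Loewner ordering.
\end{theorem}

{\bf Proof of Theorem \ref{thm2}.} We have $\sum_{i=2}^n\mu_i^*d_i^T=MB^{-1}B=M$, which is \eqref{unb}. If the weights $\mu_i$ satisfy \eqref{unb} as well, then \eqref{wiener} gives
$$
C\,\Cov(\hat\theta_n-\hat\theta_n^*,\hat\theta_n^*)\,C
=\sum_{i=2}^n h_i(\mu_i-\mu_i^*)\mu_i^{*T}
=\Big\{\sum_{i=2}^n(\mu_i-\mu_i^*)d_i^T\Big\}B^{-1}M=0 .
$$
Thus $\Var(\hat\theta_n)=\Var(\hat\theta_n^*)+\Var(\hat\theta_n-\hat\theta_n^*)$, and the last variance is the last term in \eqref{rest}. Now subtract $C^{-1}$ from both sides and apply \eqref{excess}. \hfill $\Box$

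\begin{remark} \label{rem2} {\rm ~
\begin{itemize}
\item[(a)] Since $\sum_{i=2}^n h_i\mu_i^*\mu_i^{*T}=MB^{-1}M$, formula \eqref{excess} gives the minimum
$$
R(\hat\theta_n^*)=C^{-1}(MB^{-1}M-M)C^{-1}.
$$
Its trace is the design criterion of \cite{DKZ17}. Their Lemma 3.2 on one-parameter models is the case $m=1$ of Theorem \ref{thm2}.
\item[(b)] Let $B$ be singular, with Moore--Penrose inverse $B^+$. The vectors $d_i$ span the range of $B$, so $d_i^TB^+B=d_i^T$. If \eqref{unb} has any solution, it follows that $MB^+B=M$, and the proof applies with $B^+$ in place of $B^{-1}$. This justifies the choice $\mu_i^*=MB^+d_i/h_i$ proposed in \cite{DKZ17}, and shows that the optimal vectors are unique in this case too.
\end{itemize}
}
\end{remark}

\section{A comparison with weighted least squares} \label{sec4}

\cite{DKZ17} found numerically that $\hat\theta_n^*$ is almost as precise as the weighted least squares estimator $\tW$, the BLUE based on $Y_{t_1},\ldots,Y_{t_n}$. The argument of Section \ref{sec2} gives the difference exactly. Let $B$ be non-singular and put
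$$
\bar\theta=B^{-1}\sum_{i=2}^n\frac{d_i}{h_i}(Y_{t_i}-Y_{t_{i-1}}),\qquad
Z_n=B\bar\theta+\frac{f(a)}{a}Y_a,\qquad
C_n=B+\frac{f(a)f^T(a)}{a}.
$$
The vector $\bar\theta$ has variance $B^{-1}$ and is uncorrelated with $Y_a$, so $\Var(Z_n)=C_n$. The analogue of \eqref{key} is the telescoping sum
$$
\Cov(Y_{t_j},Z_n)=f^T(a)+\sum_{i=2}^jd_i^T=f^T(t_j).
$$
As in the proof of Theorem \ref{thm1}, it follows that $\tW=C_n^{-1}Z_n$ has variance $C_n^{-1}$ and that $\Var(\hat\theta_n^*)-C_n^{-1}=\Var(\hat\theta_n^*-\tW)$. With the residual $r=Y_a-f^T(a)\bar\theta$ the two estimators read
$$
\hat\theta_n^*=\bar\theta+C^{-1}\frac{f(a)}{a}\,r,\qquad
\tW=\bar\theta+C_n^{-1}\frac{f(a)}{a}\,r .
$$
Consequently
\begin{equation} \label{gap}
\Var(\hat\theta_n^*)-\Var(\tW)=\big(a+f^T(a)B^{-1}f(a)\big)\,ww^T,
\end{equation}
where $w=(C_n^{-1}-C^{-1})f(a)/a$. The loss has rank at most one, and it is quadratic in the discretization error $C_n^{-1}-C^{-1}$.

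\begin{example} {\rm
Take $f(t)=t^2-0.5$ and five equidistant points in $[1,2]$. Then $B=149/16$, $C_n=153/16$ and $C=115/12$, and \eqref{gap} is approximately $1.33\cdot10^{-8}$. The efficiencies of $\tW$ and $\hat\theta_n^*$ relative to $\tB$ are $0.99782609$ and $0.99782596$, in agreement with Section 4.1 of \cite{DKZ17}.
}
\end{example}

\section{The degenerate case} \label{sec5}

We finally take $a=0$, so that $Y_0=\theta^Tf(0)$ is observed without error. \cite{DKZ17} treat this model by letting $a\to0$ and distinguishing three cases. The covariance argument applies directly.

Let $Z=\int_0^b\dot f\,dY$ and $M=\int_0^b\dot f\dot f^Tdt$, and choose $c\ge0$ such that $G=M+cf(0)f^T(0)$ is non-singular. If $z^TMz=0$, then $z^Tf$ is constant. Hence every $c>0$ is admissible, and so is $c=0$ if $1\notin{\rm span}\{f_1,\ldots,f_m\}$. Define
$$
p=\frac{G^{-1}f(0)}{f^T(0)G^{-1}f(0)},\qquad D=\big(I_m-pf^T(0)\big)G^{-1},
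$$
with $p=0$ if $f(0)=0$.

\begin{theorem} \label{thm3}
In model \eqref{model} with $a=0$, the almost surely unique BLUE is $\tB=DZ+pY_0$, and its variance is $D$.
\end{theorem}

{\bf Proof of Theorem \ref{thm3}.} The matrix $D$ is symmetric and $Df(0)=0$. Therefore $DM=DG=I_m-pf^T(0)$, and $\E_\theta[\tB]=(DM+pf^T(0))\theta=\theta$. As $Y_0$ is not random,
$$
\Cov(Y_t,\tB)=(f(t)-f(0))^TD=f^T(t)D .
$$
By linearity and continuity, $\Cov(L,\tB)z$ is the mean of $L$ at the parameter $\theta=Dz$, for every linear statistic $L$ and every $z\in\R^m$. Every linear unbiased estimator $\tilde\theta$ thus has $\Cov(\tilde\theta,\tB)=D$. This gives $\Var(\tB)=D$ and $\Var(\tilde\theta-\tB)=\Var(\tilde\theta)-D$, and we conclude as in Theorem \ref{thm1}. \hfill $\Box$

\bigskip

For $c=0$ we recover Theorems 5.1 and 5.2 of \cite{DKZ17}, which are the cases $f(0)\neq0$ and $f(0)=0$. Models with an intercept are covered by any $c>0$.

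\end{document}
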